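# 0/1–Integer Programming: A Short Proof that Optimization and Augmentation are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulz, Weismantel, and Ziegler proved that linear optimization, augmentation, and irreducible augmentation over a set $\mathcal F\subseteq\{0,1\}^n$ are strongly polynomial time equivalent, provided that one feasible point is known. We give a short, self-contained proof. Given a feasible point and an arbitrary augmentation oracle,

- a three-line recursion finds an optimal point with $\mathcal O(n^2\log n)$ oracle calls, and
- one pass over the coordinates finds an irreducible augmentation vector, or shows that there is none, with at most $n+1$ oracle calls.

Both algorithms use only additions, subtractions, and comparisons. Diophantine approximation and coefficient reduction are needed neither in the algorithms nor in their analysis.

## 1 Introduction

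Let $\mathcal F\subseteq\{0,1\}^n$ be a set of *feasible* points. We know one point $x^0\in\mathcal F$, and all further information about $\mathcal F$ comes from an oracle for one of three problems. The first two are these.

> **The Optimization Problem (OPT)**
> For $c\in\mathbb Z^n$, return a maximizer of $cx$ over $\mathcal F$.

> **The Augmentation Problem (AUG)**
> For $c\in\mathbb Z^n$ and $x\in\mathcal F$, return some $y\in\mathcal F$ with $cy>cx$, or report that there is none.

The difference $z=y-x$ is an *augmentation vector* at $x$. It is *reducible* if $z=v+w$ for nonzero vectors $v,w$ with

$$v^+,w^+\le z^+,\qquad v^-,w^-\le z^-,\qquad x+v,\ x+w\in\mathcal F,$$

and *irreducible* otherwise. The superscripts denote positive and negative parts.

> **The Irreducible Augmentation Problem (IRR–AUG)**
> For $c\in\mathbb Z^n$ and $x\in\mathcal F$, return some $y\in\mathcal F$ with $cy>cx$ and $y-x$ irreducible, or report that there is none.

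An algorithm runs in *strongly oracle–polynomial time* if it makes a number of oracle calls and arithmetic operations polynomial in $n$, and all numbers that occur have size polynomial in the input size. Our aim is the following theorem.

**Theorem 1.1** (Schulz, Weismantel, and Ziegler [SWZ95]) *Let $\mathcal F\subseteq\{0,1\}^n$, and let a point of $\mathcal F$ be known. Given an oracle for any one of* (OPT), (AUG), *and* (IRR–AUG), *each of the other two problems can be solved in strongly oracle–polynomial time.*

An oracle for (OPT) or for (IRR–AUG) answers (AUG) in one call. In the first case we compare the optimum with $cx$. In the second case a negative answer is also valid for (AUG), because an augmentation vector of minimal support is irreducible. It therefore suffices to solve (OPT) and (IRR–AUG) by means of (AUG), which is done in Sections 2 and 3.

The original proof solves (OPT) by bit–scaling. It solves (IRR–AUG) by a binary search for the best ratio of improvement to support size, followed by a perturbation. Both parts become strongly polynomial through the preprocessing algorithm of Frank and Tardos [FT87], which rests on lattice basis reduction. The resulting bound for (OPT) is $\mathcal O(n^4)$ calls. Further equivalences of this kind are surveyed in [Sch09].

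Our starting point is *geometric scaling*, due to Schulz and Weismantel [SW02] and developed in [LPPP18]. This method asks for a point $y$ with $c(y-x)>\mu|y-x|_1$ and halves $\mu$ whenever there is none. Deza and Pokutta [DP26, Proposition 5.2] recently showed, by a coefficient reduction based on Cramer's rule, that it makes at most $5n^2\ln n$ augmentations for $n\ge2$. Their bound does not count the unsuccessful calls, whose number depends on the size of $c$ (see [DPP24]). For instance, if $\mathcal F=\{(0,0),(1,0)\}$ and $c=(1,2^k)$, about $k$ halvings precede the only augmentation. Mömke [Möm26, Lemma 5] obtains an $\mathcal O(n^2\log n)$ bound on the number of augmentations by counting subset sums. There each step must maximize the ratio $c(y-x)/|y-x|_1$, which an oracle for (AUG) need not do.

The new ingredient here is the rule for choosing $\mu$. We start with $\mu=0$ and never halve it. Instead, after a step that gains $\delta$, we recurse with $\mu=2\delta$. Each unsuccessful call but the last is then paired with a successful one, so no search for the right scale has to be analyzed.

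The other ingredients are known, and we prove what we use of them. The penalized objective appears in [SWZ95], and the estimate of $\mathcal O(n)$ steps per scale follows the analysis of geometric scaling. The $\mathcal O(n\log n)$ bound on geometrically growing sequences of signed sums is a lemma of Goemans, reported by Radzik [Rad98]; see also [GGJ17]. We prove it by the subset sum count that is also used in [Möm26]. Fixing variables one at a time, as in Section 3, is a standard device. It is applied to maximum ratio steps in [Möm26, Lemma 4], and we observe that irreducibility requires no ratios.

## 2 A Recursive Scaling Algorithm for Optimization

Both of our algorithms charge a penalty for changing coordinates. Given $x\in\mathcal F$ and a nonnegative vector $p\in\mathbb Z^n$, put $c'_j:=c_j-(1-2x_j)p_j$. For 0/1–points $y$ we have $(1-2x_j)(y_j-x_j)=|y_j-x_j|$. Hence one call of (AUG) with input $c'$ and $x$ either finds a point $y\in\mathcal F$ with

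$$c(y-x)>\sum_{j=1}^n p_j\,|y_j-x_j|, \tag{1}$$

or shows that there is none. In this section all $p_j$ equal one number $\mu\ge0$, so the right-hand side is $\mu|y-x|_1$.

**Theorem 2.1** *Given a point of $\mathcal F$ and an oracle for* (AUG), *one can solve* (OPT) *in strongly oracle–polynomial time with $\mathcal O(n^2\log n)$ oracle calls.*

**Proof.** The current point $x$ is a global variable, initially $x^0$. We run Improve$(0)$ and output the final value $x^*$ of $x$.

**Algorithm 2.2** (Improve$(\mu)$)

1. while the oracle finds $y\in\mathcal F$ with $c(y-x)>\mu|y-x|_1$ do
2. &emsp; $\delta:=c(y-x)$; $\;x:=y$;
3. &emsp; Improve$(2\delta)$.

Call an execution of line 2 a *step*. Its *vector* is $y-x\in\{-1,0,1\}^n$, and its *gain* is $\delta$. The test in line 1 forces $y\ne x$, so $\delta>\mu\ge0$. Thus $cx$ increases with every step, and the number $T$ of steps is finite.

Every step starts one new invocation of Improve, and every unsuccessful oracle call ends one. So the algorithm stops after exactly $2T+1$ calls. The last call has $\mu=0$, which shows that $x^*$ is optimal.

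To bound $T$ we use two facts.

(a) *Every step made while* Improve$(\mu)$ *is running has gain greater than $\mu$.* This includes the steps of nested invocations, since their parameters exceed $\mu$.

(b) *The steps made after* Improve$(\mu)$ *has returned gain at most $n\mu$ in total.* Indeed, it returns at a point $x$ where the test fails, so $c(x^*-x)\le\mu|x^*-x|_1\le n\mu$.

These facts imply that

$$\text{for every } a>0,\text{ at most } 4n \text{ steps have their gain in } [a,2a). \tag{2}$$

To see this, consider the first such step, and let $\delta$ be its gain. It is followed at once by Improve$(2\delta)$. By (a), all steps made during this invocation gain more than $2\delta\ge2a$. By (b), the steps after it gain at most $2\delta n<4an$ in total, so fewer than $4n$ of them gain $a$ or more. This proves (2).

Now list all steps in order of nondecreasing gain, and keep those in positions $1,\ 4n+1,\ 8n+1,\dots$. Let $z^1,\dots,z^m$ be their vectors, where $m=\lceil T/(4n)\rceil$. By (2) we have $cz^{i+1}\ge2cz^i>0$, so each $cz^i$ exceeds the sum of its predecessors. Consequently the $2^m$ vectors $\sum_{i\in I}z^i$, for $I\subseteq\{1,\dots,m\}$, have distinct objective values: the largest index at which two subsets differ decides which value is greater. All these vectors lie in $\{-m,\dots,m\}^n$, and therefore

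$$2^m\le(2m+1)^n .$$

That is, $m\le n\log_2(2m+1)$. Since $\log_2(2m+1)=\mathcal O(\sqrt m)$, we get $m=\mathcal O(n^2)$, and substituting this back gives $m=\mathcal O(n\log n)$. Hence $T\le4nm=\mathcal O(n^2\log n)$.

Finally, each oracle call requires $\mathcal O(n)$ additions, subtractions, and comparisons. Every gain is an integer of at most $|c|_1$, so the objective coefficients passed to the oracle are integers of absolute value at most $3|c|_1$. □

## 3 A Variable–Fixing Algorithm for the Irreducible Augmentation Problem

Let $c\in\mathbb Z^n$ and $x\in\mathcal F$ be given. In this section $x$ does not move. For $J\subseteq\{1,\dots,n\}$, put $p_j:=|c|_1$ if $j\in J$, and $p_j:=0$ otherwise. Since $c(y-x)\le|c|_1$ for all $y\in\mathcal F$, condition (1) now says precisely that

$$cy>cx\qquad\text{and}\qquad y_j=x_j\ \text{ for all } j\in J. \tag{3}$$

So one oracle call, which we denote by Test$(J)$, finds a feasible point satisfying (3) whenever there is one. We fix as many variables as a greedy pass allows.

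**Algorithm 3.1** (Variable fixing)

1. if Test$(\emptyset)$ fails, report that no augmentation vector exists and stop;
2. let $y$ be the point found, and set $J:=\emptyset$;
3. for $j=1,\dots,n$ do
4. &emsp; if Test$(J\cup\{j\})$ succeeds, add $j$ to $J$ and let $y$ be the point found;
5. output $y$.

The final $y$ and $J$ satisfy (3). Suppose that $z:=y-x$ is reducible, with $z=v+w$ as in the definition. As $cz>0$, we may assume that $cv>0$. Choose $j$ with $w_j\ne0$.

The vectors $v,w,z$ have entries in $\{-1,0,1\}$. The sign conditions therefore give $z_j=w_j\neq0$, so that $v_j=0$ and $j\notin J$. They also show that $v$ vanishes wherever $z$ does, in particular on $J$. Thus $x+v$ is feasible, is better than $x$, and agrees with $x$ on $J\cup\{j\}$. When $j$ was examined in line 4, the current set was contained in the final set $J$. So that test succeeded and $j$ was added to $J$, a contradiction.

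The algorithm makes at most $n+1$ calls. Each requires $\mathcal O(n)$ arithmetic operations and has integral objective coefficients of absolute value at most $2|c|_1$. We have shown the following.

**Theorem 3.2** *Given an oracle for* (AUG), *one can solve* (IRR–AUG) *in strongly oracle–polynomial time with at most $n+1$ oracle calls.*

Together with Theorem 2.1, this completes the proof of Theorem 1.1.

## 4 Concluding Remarks

Algorithm 2.2 also matches the bit–scaling bound of [SWZ95]. Let $c\ne0$ and $C:=\max_j|c_j|+1$. The gains are positive integers whose sum is less than $nC$, so fewer than $n$ of them are $C$ or more. By (2), at most $4n\lceil\log_2C\rceil$ of them lie in $[1,C)$. The same algorithm therefore makes $\mathcal O(n\min\{\log C,\ n\log n\})$ calls.

The bounds on the number of calls in Theorems 2.1 and 3.2 do not use the integrality of $c$. They hold for real objective vectors as well, if the oracle accepts such vectors and arithmetic is exact.

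The irreducible vector constructed in [SWZ95] also maximizes the ratio of improvement to support size. The vector found by Algorithm 3.1 need not have this property, and (IRR–AUG) does not ask for it.
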